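\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\epsilon}
\newcommand{\pinf}{p^\infty}

\title{Borrowing From the Future: A Short Proof of the Density Estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The borrowing from the future (BFF) algorithm builds a substitute for the second sample that Bellman residual minimization needs. Zhu, Izzo and Ying bounded the distance, at all times, between the parameter densities of BFF and of unbiased stochastic gradient descent. This paper gives a short proof of their bound, from one coupling and one energy inequality. The proof needs no assumption on the minimizers of the loss, improves the transient term, and makes the dependence on the learning rate explicit. We also show that the constants in their bound must depend on the learning rate, and that the dependence obtained here is attained.
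\end{abstract}

\section{Introduction}

\paragraph{Background}
Bellman residual minimization \cite{baird} fits a value function by minimizing the mean squared defect in the Bellman equation. An unbiased stochastic gradient of this loss needs two independent successors of the same state, and a trajectory supplies only one. The BFF algorithm \cite{zy,ziy} makes a second successor out of the next increment of the trajectory.

The main theorem of Zhu, Izzo and Ying \cite[Theorem 3.2, stated in full as Theorem B.5]{ziy} compares BFF with the unbiased method, called uncorrelated sampling (US). Both are modeled by diffusions. For small time step $\e$ and learning rate $\eta$, it bounds the difference $\hat d$ of their parameter densities by
\begin{equation}\label{eq:source}
\|\hat d(t)\|_*\le \|p_0-\pinf\|_*\,e^{-\lambda t/4}+O(\e)\,e^{-bt/2}
+O\Big(\e\sqrt{\E[\delta_*^2]}\,\beta^{-d_*/4}\Big)\sqrt{1-e^{-\lambda t/2}} .
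\end{equation}
Here $p_0$ is the initial density, $\pinf$ and $\lambda$ are the equilibrium and spectral gap of US, $b>0$ is a second rate, and $\beta$ is proportional to $1/\eta$. The number $\E[\delta_*^2]$ is the least mean squared residual, and $d_*$ is the least number of positive Hessian eigenvalues at a minimizer. If $\E[\delta_*^2]=0$, the factor $\sqrt{\E[\delta_*^2]}$ is replaced by $\sqrt\eta$.

The proof in \cite{ziy} uses Taylor expansions of both gradients and their variances, Laplace asymptotics, an energy estimate weighted by the residual, and two further energy estimates.

\paragraph{Contributions}
We prove \eqref{eq:source} without the expansions, the asymptotics or the weighted estimate, and without using any result of \cite{ziy}. The conclusion is also stronger: the first term gains a factor $O(\e)$ and the second term disappears.

The meaning of $O(\cdot)$ in \eqref{eq:source} needs care. We prove the bound for each $\eta$ and all small $\e$, uniformly in $t$, with constants that depend explicitly on $\eta$. The constants produced by the argument of \cite{ziy} also depend on $\eta$. However, the discussion there treats them as uniform, and concludes that the last term shrinks with $\eta$. We show that this uniform reading is false. In an example satisfying all the assumptions, the limiting distance has order $\e/\sqrt\eta$, which matches our upper bound.

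\section{Models and key ideas}

\subsection{Continuous state space}

States lie in $\R^{d_s}$ or in a flat torus, and evolve by
\[
\Delta s_m:=s_{m+1}-s_m=\mu(s_m,a_m)\e+\sigma\sqrt\e\,Z_m ,
\]
where each $Z_m\sim N(0,I)$ is independent of the past. The pair $(s_m,a_m)$ has a fixed law $\rho$, and $a_{m+1}$ is drawn from a fixed policy $\pi(\cdot|s_{m+1})$. Given a reward $r$, a discount $\gamma\in(0,1)$ and an approximation $Q(s,a;\theta)$, put
\[
j(s,a,s';\theta)=r(s',s,a)+\gamma V(s';\theta)-Q(s,a;\theta).
\]
For $Q$-evaluation $V(s;\theta)=\int Q(s,a;\theta)\,\pi(da|s)$, and for $Q$-control $V(s;\theta)=\max_aQ(s,a;\theta)$. We treat the two cases together. The residual and the loss are
\[
\delta=\E[j(s_m,a_m,s_{m+1};\theta)\mid s_m,a_m],\qquad J(\theta)=\tfrac12\E[\delta^2],
\]
and $\E[\delta_*^2]=\min_{\theta\in\Omega}\E[\delta^2]$. As in \cite[Theorem B.5]{ziy}, the parameter domain $\Omega\subset\R^{d_\theta}$ is compact. We take it to be the closure of a bounded connected Lipschitz domain. The symbol $\nabla$ always refers to $\theta$.

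Let $s'_{m+1}$ be a copy of $s_{m+1}$, independent of it given $(s_m,a_m)$. Write $j$, $j'$, $\hat j$ for the values of $j(s_m,a_m,\cdot\,;\theta)$ at $s_{m+1}$, $s'_{m+1}$, $s_m+\Delta s_{m+1}$ respectively. The US and BFF gradients are
\[
F=j\,\nabla j',\qquad \hat F=j\,\nabla\hat j .
\]
Thus $\E[F]=\E[\delta\nabla\delta]=\nabla J$. The differences of their means and of their covariance matrices are denoted by
\[
B=\E[\hat F]-\E[F],\qquad \Sigma=\V[\hat F]-\V[F].
\]

\paragraph{Regularity}
Throughout, $\e,\eta\in(0,1]$, the function $j$ is $C^2$ in $\theta$, and for some $L$,
\begin{equation}\label{eq:reg}
|\mu|\le L,\qquad j,\ \nabla j,\ \nabla^2j\ \text{ are bounded by $L$ and $L$-Lipschitz in $s'$.}
\end{equation}
Bounds of this kind on $\mu$, $j$ and $\nabla j$ underlie the expansions in \cite{ziy}. For $Q$-control they require, here as there, that $\max_aQ$ be regular. The condition on $\nabla^2j$ serves only to bound $\nabla\cdot\Sigma$. That term is dropped in \cite{ziy}, and the condition is not needed if one likewise treats $\Sigma$ as constant.

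\subsection{Diffusion model}

Fix $\xi>0$, and set $\beta=2/(\eta\xi)$ and $A=\Sigma/\xi$. The densities of US and BFF solve
\begin{align}
\partial_tp&=\nabla\cdot\big[p\,\nabla J+\beta^{-1}\nabla p\big],\label{eq:us}\\
\partial_t\hat p&=\nabla\cdot\big[\hat p\,(\nabla J+B)+\beta^{-1}\nabla\cdot((I+A)\hat p)\big],\label{eq:bff}
\end{align}
with no flux through $\partial\Omega$ and a common initial density $p_0\in L^2(\Omega)$. Under the assumption $\V[F]\equiv\xi I$ made in \cite{ziy}, these are equations (B.1) and (B.2) of that paper. We make no other use of that assumption. The letter $C$ denotes constants that depend only on $L,\sigma,d_s,\xi$ and $\Omega$.

The equilibrium of \eqref{eq:us} is the probability density $\pinf\propto e^{-\beta J}$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\pinf d\theta)$. The difference $\hat d=p-\hat p$ is measured by
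\[
\|\hat d\|_*^2=\int \hat d^{\,2}/\pinf\,d\theta=\|\hat d/\pinf\|^2 .
\]
The spectral gap $\lambda$ is the largest constant in the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\beta\lambda\|y\|^2\le\|\nabla y\|^2\qquad\text{whenever }\langle y,1\rangle=0 .
\end{equation}
Equivalently, it is the best rate in $\frac12\frac{d}{dt}\|p-\pinf\|_*^2\le-\lambda\|p-\pinf\|_*^2$, which is how $\lambda$ is used in \cite{ziy}. Since $\max\pinf/\min\pinf\le e^{\beta L^2/2}$, the unweighted Poincar\'e inequality on $\Omega$ gives
\begin{equation}\label{eq:gap}
\lambda\ge\lambda_0:=e^{-\beta L^2/2}/(C\beta),
\end{equation}
and $\lambda_0$ does not depend on $\e$.

\paragraph{Why the proof is short}
First, the second sample of US may be generated from the same noise that BFF borrows. The two gradients are then $O(\e)$ apart on every sample path, so there is nothing to expand.

Second, $p$ and $\pinf$ both solve \eqref{eq:us}. Hence $\hat p-p$ and $\hat p-\pinf$ solve the same equation with the same forcing, and one inequality controls both. In the forcing we write $\hat p=\pinf+(\hat p-\pinf)$. The second part is absorbed by the dissipation, so the residual only has to be integrated against $\pinf$.

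\subsection{Related work}

The norm $\|\cdot\|_*$, the energy method and the idea of adding two energies are taken from \cite{zy,ziy}. The second energy in \cite{ziy} is $\|p-\pinf\|_*^2$, while ours is $\|\hat p-\pinf\|_*^2$. For state-value prediction, Zhu and Ying \cite{zy} already obtained upper bounds that deteriorate as $\eta$ decreases.

The remaining tools are also known. Coupling by common random numbers is classical. Negrea and Rosenthal \cite{nr} absorb a perturbation of a reversible Markov chain into its spectral gap. Their perturbation is bounded on $L^2$, whereas ours is a second order operator. Bogachev, R\"ockner and Shaposhnikov \cite{brs} merge the changes in drift and diffusion into one vector field, as we do, and obtain entropy bounds on finite time intervals. Birrell \cite{birrell} gives bounds that are uniform in time, for time averages of observables under a log-Sobolev inequality. Lemma \ref{lem:gibbs} is a compact-domain version of a standard estimate for Gibbs measures; see \cite{rrt}.

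\section{Theoretical results}

\subsection{Differences at each step}

\begin{lemma}\label{lem:step}
For every $\theta\in\Omega$,
\[
|B|\le C\e\sqrt{\E[\delta^2]+\e},\qquad |\Sigma|+|\nabla\cdot\Sigma|\le C\e .
\]
\end{lemma}

The proof is in Appendix \ref{app:step}. The corresponding bound on $B$ in \cite{ziy} has no $\e$ under the root. It is derived by treating $\Delta s_m$ and $\Delta s_{m+1}$ as conditionally independent, which can fail when $\mu$ or $\pi$ depends on the state. Lemma \ref{lem:step} does not need this independence, and the extra $\e$ costs nothing below once $\e\le\eta$.

\subsection{Differences of density evolutions}

\begin{theorem}\label{thm:main}
There is a constant $C$ such that, if $\kappa:=C\e\big(1+(\eta\lambda)^{-1/2}\big)\le1$, then for all $t\ge0$,
\[
\|\hat d(t)\|_*\le\kappa\,\|p_0-\pinf\|_*\,e^{-\lambda t/4}
+C\e\sqrt{\frac{\E[\delta_*^2]+\eta\log(e/\eta)+\e}{\eta\lambda}}\;\sqrt{1-e^{-\lambda t/2}} .
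\]
\end{theorem}

Appendix \ref{app:main} contains the proof and a version with numerical constants. The decision process enters only through Lemma \ref{lem:step} and the bounds $|\delta|,|\nabla\delta|\le L$. Fixing $\eta$ gives the theorem of \cite{ziy}.

\begin{corollary}\label{cor:source}
For each $\eta$ there are $\e_0,M>0$, depending only on $\eta,L,\sigma,d_s,\xi,\Omega$, such that for all $\e\le\e_0$ and $t\ge0$,
\[
\|\hat d(t)\|_*\le\|p_0-\pinf\|_*\,e^{-\lambda t/4}
+M\e\sqrt{\max\{\E[\delta_*^2],\eta\}}\;\beta^{-d_*/4}\sqrt{1-e^{-\lambda t/2}} .
\]
\end{corollary}

For small $\eta$, namely $\eta\le\E[\delta_*^2]$, this is \eqref{eq:source} without its middle term. For $\E[\delta_*^2]=0$ it is the variant with $\sqrt\eta$.

At fixed $\eta$ the factor $\beta^{-d_*/4}$ is only a constant, so the dependence on $\eta$ should be read from Theorem \ref{thm:main}. In \cite{ziy} this factor comes from an estimate of the unnormalized Gibbs integral (Lemma B.1 there), which is then applied to the normalized one (Lemma B.4 there). The normalized integral $\int\E[\delta^2]\pinf d\theta$ is at least $\E[\delta_*^2]$ for every $\beta$. The implied constant in \eqref{eq:source} therefore contains the normalization. It also contains $\lambda$, and a factor $\beta^{-1}$ omitted from the dissipation term.

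\section{An example}

The dependence of $M$ on $\eta$ cannot be removed by any proof. We use the dynamics on the circle from \cite[Section 4.1]{ziy}:
\[
s\in\R/2\pi\mathbb Z,\qquad a\in\{\pm1\},\qquad \mu(s,a)=a,\qquad \pi(a|s)=\tfrac12 .
\]
Fix any $\sigma$ and $\gamma$, and let $\rho$ be the uniform law, which is stationary. Take
\[
r(s',s,a)=a\cos s,\qquad Q(s,a;\theta)=h(\theta)\sin s,\qquad \Omega=[-\ell,\ell].
\]
Since $Q$ does not depend on $a$, the example covers both evaluation and control. The function $h$ is there to make the variance exactly constant.

\begin{proposition}\label{prop:example}
There are $\ell,L,c>0$ with the following property. For each $\e\le c$, one can choose $h$ so that \eqref{eq:reg} holds, $\V[F]\equiv1$, $\E[\delta_*^2]\ge c$, and $J''\ge c$ on $\Omega$ with $J'(0)=0$. For every $\eta\le c$ and every $p_0$,
\[
\lim_{t\to\infty}\|\hat d(t)\|_*\ge c\min\{1,\e/\sqrt\eta\}.
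\]
If $\e\le c\sqrt\eta$, the limit is also at most $c^{-1}\e/\sqrt\eta$.
\end{proposition}

The proof is in Appendix \ref{app:example}, and nothing in Section 3 depends on it. Here $d_*=1$, so \eqref{eq:source} with constants uniform in $\eta$ would bound the limit by $O(\e\eta^{1/4})$. This fails as $\eta\to0$, however small $\e$ is relative to $\eta$.

\section{Conclusion}

The comparison of BFF with US follows from a coupling of the two gradients and one energy inequality, with Jensen's inequality to bring in the least residual. The limiting distance is linear in $\e$. In the norm $\|\cdot\|_*$, lowering the learning rate can increase it, because the two densities concentrate around different points.

\appendix
\section*{Appendices}

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

The noise $Z_{m+1}$ is independent of $(s_m,a_m,s_{m+1})$. So, without changing the law of $F$, we may take
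\[
s'_{m+1}=s_m+\mu(s_m,a_m)\e+\sigma\sqrt\e\,Z_{m+1}.
\]
This point is within $2L\e$ of $s_m+\Delta s_{m+1}$, because the noise terms are the same. By \eqref{eq:reg} and the product rule, $D:=\hat F-F=j\,(\nabla\hat j-\nabla j')$ satisfies
\[
|D|\le C\e|j|,\qquad |D|+|\nabla D|\le C\e .
\]
Since $j$ is $L$-Lipschitz in $s_{m+1}$, its variance given $(s_m,a_m)$ is at most $L^2\sigma^2d_s\e$. Hence $\E[j^2]\le\E[\delta^2]+C\e$, and the bound on $B=\E[D]$ follows by Cauchy--Schwarz.

Next, $\Sigma=\operatorname{Cov}(D,\hat F)+\operatorname{Cov}(F,D)$, and $F,\hat F,\nabla F,\nabla\hat F$ are bounded by $C$. So $\Sigma$ and its first derivatives are bounded by $C\e$. \qed

\section{Extension and proof of Theorem \ref{thm:main}}\label{app:main}

Define
\[
G=B-A\nabla J+\beta^{-1}\nabla\cdot A,\qquad
K=\sup_\Omega|A|+\sqrt{\beta/\lambda}\,\sup_\Omega|G| ,
\]
where $|A|$ is the operator norm.

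\begin{theorem}[Extension of Theorem \ref{thm:main}]\label{thm:ext}
If $8K^2\le1$, then for all $t\ge0$,
\[
\|\hat d(t)\|_*^2\le 8K^2\|p_0-\pinf\|_*^2\,e^{-\lambda t/2}+\frac{8\beta}{\lambda}\|G\|^2\big(1-e^{-\lambda t/2}\big).
\]
\end{theorem}

\begin{proof}
Put $u=p/\pinf$, $v=\hat p/\pinf$ and $Rv=A\nabla v+\beta Gv$. Since $\nabla\pinf=-\beta\pinf\nabla J$, the brackets in \eqref{eq:us} and \eqref{eq:bff} equal $\beta^{-1}\pinf\nabla u$ and $\beta^{-1}\pinf(\nabla v+Rv)$. With the no-flux condition, the two equations say that for all $\phi\in H^1(\Omega)$,\footnote{Solutions are understood in this weak sense. Since $G$ is bounded and $\sup|A|<1$, Lions' theorem \cite[Chapter 3]{lm} gives unique solutions in $L^2_{\rm loc}([0,\infty);H^1)$ with time derivative in $L^2_{\rm loc}([0,\infty);(H^1)')$. For $y$ in this class, $\|y\|^2$ is absolutely continuous with derivative $2\langle\partial_ty,y\rangle$.}
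\begin{equation}\label{eq:weak}
\beta\langle\partial_tu,\phi\rangle=-\langle\nabla u,\nabla\phi\rangle,\qquad
\beta\langle\partial_tv,\phi\rangle=-\langle\nabla v+Rv,\nabla\phi\rangle .
\end{equation}
Taking $\phi=1$ shows that $u$ and $v$ keep mean one. So \eqref{eq:poincare} applies to $v-u$ and to $v-1$. Writing $Gv=G(v-1)+G$, we get
\begin{equation}\label{eq:R}
\|Rv\|\le K\|\nabla v\|+\beta\|G\| .
\end{equation}

Let $y$ be either $v-u$ or $v-1$. In both cases \eqref{eq:weak} with $\phi=y$ gives
\begin{equation}\label{eq:energy}
\beta\frac{d}{dt}\|y\|^2=-2\|\nabla y\|^2-2\langle Rv,\nabla y\rangle\le-\|\nabla y\|^2+\|Rv\|^2 .
\end{equation}
Set $H=\|v-u\|^2+8K^2\|v-1\|^2$. Using \eqref{eq:energy} with $8K^2\le1$, then \eqref{eq:R}, then \eqref{eq:poincare},
\begin{align*}
\beta\frac{dH}{dt}&\le-\|\nabla(v-u)\|^2-8K^2\|\nabla v\|^2+2\|Rv\|^2\\
&\le-\|\nabla(v-u)\|^2-4K^2\|\nabla v\|^2+4\beta^2\|G\|^2\\
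&\le-\tfrac12\beta\lambda H+4\beta^2\|G\|^2 .
\end{align*}
Since $\|\hat d\|_*^2\le H$ and $H(0)=8K^2\|p_0-\pinf\|_*^2$, Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:gibbs}
$\int\E[\delta^2]\,\pinf d\theta\le\E[\delta_*^2]+C\eta\log(e/\eta)$.
\end{lemma}

\begin{proof}
Let $U=J-\min J=\frac12(\E[\delta^2]-\E[\delta_*^2])$ and $\mathcal Z(\tau)=\int_\Omega e^{-\tau U}d\theta$. By Jensen's inequality,
\[
\frac\beta2\int U\pinf d\theta\le\log\int e^{\beta U/2}\pinf d\theta=\log\frac{\mathcal Z(\beta/2)}{\mathcal Z(\beta)} .
\]
The numerator is at most $|\Omega|$. The denominator is at least $\eta^{d_\theta}/C$, because $\beta U\le C$ within distance $\eta$ of a minimizer and $\Omega$ is Lipschitz.
\end{proof}

If $U$ is comparable to the squared distance from a finite set, as it is for nondegenerate minimizers, then $\mathcal Z(\beta/2)$ and $\mathcal Z(\beta)$ both have order $\eta^{d_\theta/2}$. The logarithm can then be dropped here and in Theorem \ref{thm:main}, with $C$ depending also on the comparison constants.

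\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:step} and $|\nabla J|\le L\sqrt{\E[\delta^2]}$ give
\[
|A|\le C\e,\qquad |G|^2\le C\e^2\big(\E[\delta^2]+\e+\eta^2\big).
\]
Since $\E[\delta^2]\le L^2$, we have $\sqrt8K\le\kappa$ when the constant in $\kappa$ is large enough. By Lemma \ref{lem:gibbs}, $\|G\|^2\le C\e^2(\E[\delta_*^2]+\eta\log(e/\eta)+\e)$. Insert both bounds into Theorem \ref{thm:ext} and take square roots.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:source}]
By \eqref{eq:gap}, there is $\e_0\le\eta$ such that $\kappa\le1$ for all $\e\le\e_0$. For such $\e$, the numerator under the root in Theorem \ref{thm:main} is at most $3\log(e/\eta)\max\{\E[\delta_*^2],\eta\}$. As $d_*\le d_\theta$, we may take $M=C(1+\beta)^{d_\theta/4}\sqrt{\log(e/\eta)/(\eta\lambda_0)}$.
\end{proof}

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

In this appendix $\e$ and $\eta$ are small, and implied constants depend only on $\gamma$ and $\sigma$.

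\paragraph{Choice of $h$}
Put $g(s)=\gamma\sin s-\sin s_m$, so that $j=a_m\cos s_m+h\,g(s_{m+1})$. We have
\[
\E[g(s_{m+1})\mid s_m,a_m]=q\,a_m\cos s_m-k\sin s_m,
\]
where $q=\gamma e^{-\sigma^2\e/2}\sin\e\asymp\e$ and $k=1-\gamma e^{-\sigma^2\e/2}\cos\e\asymp1$. Consider the quadratic polynomial
\[
W(x)=\V\big[(a_m\cos s_m+x\,g(s_{m+1}))\,g(s'_{m+1})\big].
\]
As $\e\to0$, both values of $g$ tend boundedly to $-(1-\gamma)\sin s_m$. So the coefficients of $W$ tend to those of $\frac18(1-\gamma)^2+\frac18(1-\gamma)^4x^2$, and $W(x)\asymp1+x^2$. Let $h$ solve
\[
h'=W(h)^{-1/2},\qquad h(0)=-q/(k^2+q^2).
\]
On $[-1,1]$ we have $h'\asymp1$ and $|h|+|h''|\lesssim1$. Hence \eqref{eq:reg} holds with $L$ independent of $\e$. Also $\V[F]=(h')^2W(h)=1$, so $\beta=2/\eta$.

\paragraph{Loss and bias}
The residual is $\delta=(1+qh)a_m\cos s_m-kh\sin s_m$. Therefore
\[
4J=(1+qh)^2+k^2h^2=\frac{k^2}{k^2+q^2}+(k^2+q^2)\big(h-h(0)\big)^2 .
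\]
It follows that $\E[\delta_*^2]\asymp1$, that $J'(0)=0$, and that $J''\asymp1$ on $[-\ell,\ell]$ for a small fixed $\ell$.

In this example $\Delta s_{m+1}$ is independent of $(s_m,a_m,s_{m+1})$, and the conditional mean of $g(s_m+\Delta s_{m+1})$ is $-k\sin s_m$. So
\[
B=-qh'\,\E[\delta\,a_m\cos s_m]=-\tfrac12qh'(1+qh),
\]
and $-B\asymp\e$. For $|\theta|\le2\sqrt\eta$, Lemma \ref{lem:step} gives $|G-B|\lesssim\e(|J'|+\eta)\lesssim\e\sqrt\eta$. Thus $-G\asymp\e$ on this interval.

\paragraph{The limit}
For small $\e$ we have $|A|\le\frac12$. Let $v^\infty$ be the positive function with $\langle v^\infty,1\rangle=1$ and
\[
(\log v^\infty)'=-\beta G/(1+A).
\]
With $z=v/v^\infty$ we have $v'+Rv=(1+A)v^\infty z'$. Taking $\phi=z-1$ in \eqref{eq:weak} gives
\[
\beta\frac{d}{dt}\int(z-1)^2v^\infty\pinf d\theta=-2\int(1+A)(z')^2v^\infty\pinf d\theta .
\]
By the Poincar\'e inequality for the positive continuous density $v^\infty\pinf$, we get $z\to1$ in $L^2$. In the same way $u\to1$. Hence $\|\hat d(t)\|_*\to\|v^\infty-1\|$.

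\paragraph{Lower bound}
For $|\theta|\le2\sqrt\eta$ we have $(\log v^\infty)'\gtrsim\e/\eta$. If $v^\infty(0)\ge1$, then $\log v^\infty\gtrsim\e/\sqrt\eta$ on $[\sqrt\eta,2\sqrt\eta]$. Otherwise $-\log v^\infty\gtrsim\e/\sqrt\eta$ on $[-2\sqrt\eta,-\sqrt\eta]$. Each of these intervals has $\pinf$-mass $\gtrsim1$, because $\beta(J-J(0))\asymp\theta^2/\eta$. Therefore $\|v^\infty-1\|\gtrsim\min\{1,\e/\sqrt\eta\}$.

\paragraph{Upper bound}
By the Brascamp--Lieb inequality \cite{bl}, the spectral gap of a strictly convex $J$ on an interval satisfies $\lambda\ge\min J''$. So $\lambda\gtrsim1$. When $\e/\sqrt\eta$ is small enough, Theorem \ref{thm:main} applies and bounds the limit by a constant times $\e/\sqrt\eta$. \qed

\end{document}
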